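# Tail expectile classifiers for elliptical classes: a sharp limit for the oracle fit and a gain from shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Group penalized expectile regression (GPER) at a tail level has been reported to classify a binary response better than least squares. We determine how large this gain can be for two elliptical classes of a common shape. Without a penalty, a level $\tau>1/2$ increases the population separation of the classes, in standard deviations, by at most $(\pi_0/\pi_1)e_\tau$. Here $\pi_0,\pi_1$ are the class proportions and $e_\tau$ is the $\tau$-expectile of the standardized within-class law. The bound is sharp for every level and all proportions. For classes with unbounded support, the population path in $\tau$ nevertheless passes through the minimax linear discriminant. For normal classes and $n^{o(1)}$ active predictors, we show that no level, even a data-dependent one, asymptotically improves the separation of the oracle estimator by a fixed factor unless $n$ is exponential in the squared separation. Group Lasso shrinkage can remove this obstacle. In explicit normal models with well separated classes, suitably tuned GPER-GLasso at $\tau=0.85$ has more than twice the error exponent of the oracle estimator at any level. One local linear approximation step with SCAD or MCP then loses the whole gain.

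**Keywords** Expectile · Binary response · Discriminant analysis · Group Lasso · Oracle estimator · Lower bound

## 1 Introduction

Expectile regression (Newey and Powell 1987) gives weight $\tau$ to squared positive residuals and weight $1-\tau$ to squared negative ones. Gu and Zou (2016) developed its sparse version, and Man et al. (2022) treated heavy-tailed errors. Ouhourane et al. (2024) introduced GPER, which selects groups of predictors with the group Lasso (GLasso), SCAD or MCP penalty. They proved that, for the last two penalties, the group local linear approximation (GLLA) algorithm reaches the oracle estimator, that is, the unpenalized fit on the active groups.

Ouhourane et al. (2024, Sect. 5.2) also used GPER as a classifier. They regressed a 0–1 cell type on methylation levels, with 8 of 40 samples in class 1, and cut the fitted values at $1/2$. The lowest error came from GLasso at $\tau=0.85$. It beat least squares, and it also beat MCP at the same level. Their theorems assume identically distributed errors and do not cover this use. The experiment raises two questions. How much can be gained by changing the level? And is the oracle estimator the right target?

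The least squares case is well understood. Regressing a label on the predictors gives Fisher's direction, which underlies sparse discriminant analysis (Mai et al. 2012; Fan et al. 2012; Mai and Zou 2013). For normal classes with a common covariance, Mai and Liao (2019) established optimality properties of the squared loss. For unequal covariances, Anderson and Bahadur (1962) showed that admissible linear rules use weighted combinations of the two covariance matrices. Their minimax criterion is the separation used below; see also Lanckriet et al. (2002). Owen (2007) and Glasserman and Li (2021) found the limits of other linear classifiers under extreme imbalance. Huang et al. (2014) applied an asymmetric squared loss to the margin. That method treats the two classes alike and differs from GPER. We know of no earlier bound on the gain from the level in GPER classification.

In this paper we answer both questions for elliptical classes, and in finite samples for normal classes. Our main result is a sharp additive bound on the population gain of the unpenalized fit. It follows from a monotonicity property of the expectile score. We then show that, for well separated normal classes and subexponential sample sizes, the whole sample path of oracle estimators collapses onto Fisher's direction. Finally, we identify a range of penalties in which GPER-GLasso behaves differently. Shrinkage gives each residual the sign of its class, and the expectile weights then act as class weights.

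Section 2 contains the population theory and Sect. 3 the sampling theory. Section 4 works out an example, and Sect. 5 discusses the scope of the results. The proofs are collected in the appendices.

## 2 Expectile regression with a binary response

### 2.1 Overview of the model

Let $y\in\{0,1\}$ and $\pi_c=P(y=c)>0$. Write $\rho_\tau(r)=|\tau-\mathbb 1_{(r\le0)}|r^2$. For groups of sizes $p_k$, let $\Omega(\beta)=\sum_k\sqrt{p_k}\,\|\beta_k\|_2$. The population GPER-GLasso fit is

$$(b_{\tau,\lambda},\beta_{\tau,\lambda})=\arg\min_{b,\beta}\ \mathbb E\rho_\tau(y-b-x^\top\beta)+\lambda\Omega(\beta). \tag{1}$$

We put $\beta_\tau=\beta_{\tau,0}$ and use two conditions.

- (C1) Given $y=c$, the vector $x$ has the law of $\mu_c-\Sigma_c^{1/2}\xi$. The vector $\xi$ is spherically symmetric with identity covariance, and its law is the same in both classes. Its first coordinate $Z$ has no atoms.
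- (C2) $\Delta=\mu_1-\mu_0\ne0$, and $\Sigma_0,\Sigma_1$ are positive definite.

These conditions pass to any set of groups on which $\Delta$ is nonzero. Results on $\beta_\tau$ therefore apply to the population oracle fit on any such set.

Let $e_\tau$ be the $\tau$-expectile of $Z$, and let $\kappa=\tau/(1-\tau)$. Replacing $(y,\tau)$ by $(1-y,1-\tau)$ exchanges the classes, so it suffices to study $\tau\ge1/2$.

The *separation* of a direction $\beta$ is

$$D(\beta)=\frac{\Delta^\top\beta}{s_0(\beta)+s_1(\beta)},\qquad s_c(\beta)=(\beta^\top\Sigma_c\beta)^{1/2}.$$

Consider a rule that predicts class 1 when $x^\top\beta$ exceeds a cut-off, and let err be the larger of its two class-conditional error rates. These rates are $P(Z>\gamma_0)$ and $P(Z>\gamma_1)$, where $\gamma_0s_0+\gamma_1s_1=\Delta^\top\beta$. Hence

$$\mathrm{err}\ge P\{Z>D(\beta)\}, \tag{2}$$

with equality at the best cut-off. The overall misclassification rate lies between $\min(\pi_0,\pi_1)\,\mathrm{err}$ and err.

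The Anderson–Bahadur directions with positive weights are

$$v(t)=\frac{(\Sigma_0+t\Sigma_1)^{-1}\Delta}{\Delta^\top(\Sigma_0+t\Sigma_1)^{-1}\Delta},\qquad t>0.$$

Least squares gives Fisher's direction $v^\circ=v(t_0)$, where $t_0=\pi_1/\pi_0$. We write $D^\circ=D(v^\circ)$.

### 2.2 Population solution paths

**Proposition 1** *Assume (C1)–(C2), $\tau\ge1/2$ and $\beta_{\tau,\lambda}\neq0$. Then $\Delta^\top\beta_{\tau,\lambda}>0$, and $\beta_{\tau,\lambda}/\Delta^\top\beta_{\tau,\lambda}$ solves*

$$\min_{\Delta^\top v=1}\ v^\top(\Sigma_0+t\Sigma_1)v+\eta\,\Omega(v) \tag{3}$$

*for some $t\in[t_0,\kappa t_0]$ and $\eta\ge0$, with $\eta=0$ if $\lambda=0$. If $\Sigma_1$ is proportional to $\Sigma_0$, the set of directions on the path in $\lambda$ is the same for every $\tau$.*

Thus, with proportional covariances, a tail level produces no new direction and no new set of selected groups. In general, the level can reach every direction $v(t)$.

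**Proposition 2** *Assume (C1)–(C2), and let $Z$ be unbounded. As $\tau$ ranges over $(0,1)$, the direction of $\beta_\tau$ ranges over all $v(t)$, $t>0$. In particular, some level maximizes $D$ over all directions.*

Both propositions are proved in Appendix 1.

### 2.3 Theory for the population oracle fit

**Theorem 3** *Assume (C1)–(C2) and $\tau\ge1/2$. Then*

$$D(\beta_\tau)\le D^\circ+\frac{\pi_0}{\pi_1}\,e_\tau \tag{4}$$

*and*

$$D(\beta_\tau)\le\frac{1+\pi_1^{-1/2}}{2}\,D^\circ. \tag{5}$$

*With two predictors, for every law of $\xi$, every $\pi_1$ and every $\tau$, the supremum of $D(\beta_\tau)-D^\circ$ over means and covariances equals $(\pi_0/\pi_1)e_\tau$. If $Z$ is unbounded, the factor in (5) is the smallest one valid for all $\tau\ge1/2$.*

Appendix 2 contains the proof. By (2), every rule based on $\beta_\tau$, whatever its cut-off, obeys the lower bound

$$\mathrm{err}\ge P\{Z>D^\circ+(\pi_0/\pi_1)e_\tau\}.$$

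For normal classes with $\pi_1=1/5$ and $\tau=0.85$, the gain in (4) is about $2.74$ and the factor in (5) is $(1+\sqrt5)/2$.

The gain in (4) does not grow with $D^\circ$. For normal $Z$ we have $e_\tau\le\sqrt{2\log\kappa}$ (Lemma 1). A gain by a factor $1+a$ therefore requires

$$\kappa\ge\exp\{(a\,t_0D^\circ)^2/2\}.$$

When such a gain is available, the level in Proposition 2 is exponentially close to an endpoint.

## 3 Estimation from a sample

We now observe $n\pi_c$ independent normal vectors from class $c$, with $\pi_0,\pi_1$ fixed and $n\to\infty$. Other parameters may depend on $n$. The symbols $\mu_c,\Sigma_c,v^\circ,D^\circ$ refer to a nonrandom set $\mathcal A$ of groups containing $d$ predictors. We allow singular $\Sigma_c$, provided that $\Sigma=\pi_0\Sigma_0+\pi_1\Sigma_1$ is positive definite. Put $\|v\|_\Sigma^2=v^\top\Sigma v$.

### 3.1 Theory for the oracle estimator

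Let $(\hat b_\tau,\hat\beta_\tau)$ minimize the empirical expectile loss over the intercept and the groups in $\mathcal A$.

**Theorem 4** *There are constants $C,\delta_0>0$, depending only on $\pi_1$, with the following property. Fix $\delta\in(0,\delta_0]$. Suppose that the classes are normal, $\log d=o(\log n)$ and $\sqrt{2\log n}\le\delta D^\circ$. Then, with probability tending to one, simultaneously for all $\tau\in(0,1)$ and $c=0,1$,*

$$\|\hat\beta_\tau-v^\circ\|_\Sigma\le C\sqrt\delta\,\|v^\circ\|_\Sigma,\qquad |\hat b_\tau+\mu_c^\top\hat\beta_\tau-c|\le C\delta,\qquad \Big|\frac{D(\hat\beta_\tau)}{D^\circ}-1\Big|\le C\sqrt\delta .$$

Appendix 3 contains the proof. Since the statement is uniform in $\tau$, it covers every way of choosing the level. Asymptotically, a gain by a fixed factor requires $\log n$ to be at least of order $(D^\circ)^2$. Corollary 6(d) shows that this order can also suffice.

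### 3.2 Theory for GPER-GLasso

Let $(\hat b^{\rm GL},\hat\beta^{\rm GL})$ solve the empirical version of (1) over all $K$ groups. We impose the following conditions, in which $\varepsilon\to0$.

- (C3) The groups in $\mathcal A$ are fixed, $\Delta=\Delta_*+O(\varepsilon^2)$ and $\Sigma_c=\varepsilon^2(\Gamma_c+o(1))$. Here $\Delta_*\ne0$, $\Gamma_0$ and $\Gamma_1$ are fixed, and $\Gamma_0+\Gamma_1$ is positive definite.
- (C4) The other groups have arbitrary sizes and independent $N(0,1)$ entries, independent of the labels and of the predictors in $\mathcal A$. Also, $\log K=o(n)$.
- (C5) $\lambda\to0$ and $\varepsilon\sqrt{\log n}\ll\lambda\ll\varepsilon\sqrt n$.

Let $\mathcal F$ be the set of minimizers of $\Omega(v)$ subject to $\Delta_*^\top v=1$. It is a simplex with one vertex for each group that maximizes $\|\Delta_{*k}\|_2/\sqrt{p_k}$.

Ties between groups arise naturally here. A predictor with a nonzero limiting mean gap, once scaled to unit total variance, has gap $\pm(\pi_0\pi_1)^{-1/2}+O(\varepsilon^2)$. All groups made of such predictors are then tied.

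**Theorem 5** *Fix $\tau\in(0,1)$ and assume normal classes with (C3)–(C5). With probability tending to one, the GPER-GLasso solution is unique and vanishes outside $\mathcal A$. Moreover, in probability,*

$$\hat\beta^{\rm GL}_{\mathcal A}\to v^*:=\arg\min_{v\in\mathcal F}\ v^\top(\Gamma_0+\kappa t_0\Gamma_1)v,\qquad \hat b^{\rm GL}+\mu_c^\top\hat\beta_{\mathcal A}^{\rm GL}\to c .$$

Appendix 4 contains the proof. Conditions (C3) and (C5) imply $\sqrt{\log n}=o(D^\circ)$, so Theorem 4 holds for every small $\delta$. On the same data, the oracle estimator behaves as if $t=t_0$ in (3), while GPER-GLasso behaves as if $t=\kappa t_0$. These are the two ends of the interval in Proposition 1.

## 4 An example with two informative predictors

Let $\mathcal A$ consist of two singleton groups, with

$$\mu_0=0,\quad \mu_1=(1,1)^\top,\quad \Sigma_0=\varepsilon^2\,\mathrm{diag}(A^2,0),\quad \Sigma_1=\varepsilon^2\,\mathrm{diag}(0,B^2), \tag{6}$$

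where $A,B>0$. Each predictor is noisy in one class. Then

$$v(t)=\frac{(tB^2,A^2)^\top}{A^2+tB^2},\qquad D(v(t))=\frac{A^2+tB^2}{\varepsilon AB(A+tB)}. \tag{7}$$

We use the class proportion and the level of the methylation study.

**Corollary 6** *Consider (6) with normal classes, $\pi_1=1/5$ and $\varepsilon\to0$. In (a)–(c), assume (C4)–(C5) and fit GPER-GLasso at level $0.85$. Let $\mathrm{err}^{\rm GL}$ be its error, and let $\mathrm{err}_\tau$ be the error of the oracle estimator at level $\tau$. All limits are in probability.*

*(a) If $(A,B)=(1,4)$ and each rule uses its best cut-off, then $\log\mathrm{err}^{\rm GL}/\log\mathrm{err}_\tau\to(71/50)^2>2$, uniformly in $\tau\in(0,1)$.*

*(b) If $(A,B)=(3,2)$ and each rule cuts its fitted values at $1/2$, the same ratio tends to $(22/15)^2>2$, uniformly in $\tau\in(0,1)$.*

*(c) In either case, start GLLA at the GLasso fit, with SCAD or MCP, a fixed concavity parameter, and the same level and $\lambda$. With probability tending to one, it moves to the oracle estimator in one step and stays there.*

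*(d) If $(A,B)=(1,4)$, $n\ge\exp(5\varepsilon^{-2})$ and $\kappa=\exp(\varepsilon^{-2})$, then $D(\hat\beta_\tau)/D^\circ\to8/5$.*

Appendix 4 contains the proof. In (a) and (b), the error of GPER-GLasso is eventually smaller than the square of the best oracle error. The level is needed as well as the shrinkage, since at $\tau=1/2$ Theorem 5 gives $v^*=v^\circ$.

## 5 Discussion

For elliptical classes, the level acts on the direction only through an effective class weight and, when a penalty is present, its effective strength. Without shrinkage, well separated classes each have residuals on both sides of zero, in nearly the same proportions. The effective weights of the two classes are then nearly equal, and Theorem 3 gives the exact worst-case size of what remains. With suitable shrinkage the class weights become $\tau$ and $1-\tau$. Removing the shrinkage bias can therefore harm classification. A user who wants an unshrunken fit can keep the gain by refitting with class-weighted least squares, which targets $v(t)$ directly.

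The ranking in Corollary 6 agrees with the one observed by Ouhourane et al. (2024). We do not claim that this mechanism explains their data, since methylation levels are bounded and often skewed. Three questions remain open here: the analogue of (4) for skewed classes, the exact constant in the exponential sample size, and whether cross-validation selects a penalty in the range (C5).

## Appendix 1: Proof of Propositions 1 and 2

Let $\tau\ge1/2$ and write $e=e_\tau$. Put $\psi(r)=\rho_\tau'(r)/2=(1-\tau)r+(2\tau-1)r_+$, and define

$$h(u)=\mathbb E\psi(Z-u),\qquad g(u)=\mathbb E[Z\psi(Z-u)]=1-\tau+(2\tau-1)\mathbb E[Z(Z-u)_+].$$

Part (3) of the next lemma drives Theorem 3. It rests on the known representation of an expectile as a maximal weighted mean (Bellini et al. 2014).

**Lemma 1**

1. *$h(e)=0$ and $h'\le-(1-\tau)$.*
2. *$g$ is nonincreasing with values in $[1-\tau,\tau]$, and $g(u)-uh(u)=\mathbb E\rho_\tau(Z-u)>0$.*
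3. *$0\le(g-eh)'(u)\le|u-e|$ for all $u$.*
4. *If $Z$ is normal, then $e\le\sqrt{2\log\kappa}$.*

**Proof of Lemma 1** Let $w_u=|\tau-\mathbb 1_{(Z\le u)}|$. Then $h'=-\mathbb Ew_u$, and

$$g'=-\mathbb E[Zw_u]=-(2\tau-1)\mathbb E[Z\mathbb 1_{(Z>u)}]\le0.$$

The limits of $g$ at $-\infty$ and $+\infty$ are $\tau$ and $1-\tau$. Together with $r\psi(r)=\rho_\tau(r)$, this gives (1) and (2).

Since $\mathbb E[w_e(Z-e)]=0$, we have

$$(g-eh)'(u)=\mathbb E[(w_e-w_u)(Z-e)].$$

The factor $w_e-w_u$ vanishes unless $Z$ lies between $u$ and $e$. There it has the sign of $Z-e$ and modulus at most one. This proves (3).

For (4), note that $e$ is the mean of $Z$ under the density $w_e/\mathbb Ew_e\le\kappa$. Jensen's inequality gives $\exp(e^2)\le\kappa\,\mathbb E\exp(eZ)=\kappa\exp(e^2/2)$. □

**The first-order conditions.** The objective in (1) is strongly convex whenever $\Sigma_0+\Sigma_1$ is positive definite. Its minimizer $(b,\beta)$ is then unique and continuous in $(\tau,\lambda,\Sigma_0,\Sigma_1)$. Put

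$$m=\Delta^\top\beta,\qquad s_c=s_c(\beta),\qquad a_c=b+\mu_c^\top\beta-c,\qquad u_c=a_c/s_c,\qquad g_c=g(u_c).$$

In class $c$, the residual $r=y-b-x^\top\beta$ equals $\xi^\top\Sigma_c^{1/2}\beta-a_c$. Spherical symmetry gives $\mathbb E[\xi\mid w^\top\xi]=ww^\top\xi$ for unit vectors $w$. This is the linearity property used by Li and Duan (1989). It yields

$$\mathbb E[\psi(r)\mid y=c]=s_ch(u_c),\qquad \mathbb E[x\psi(r)\mid y=c]=s_ch(u_c)\mu_c-g_c\Sigma_c\beta .$$

Let $\nu=\mathbb E[y\psi(r)]$. The conditions for the intercept and the slope become

$$\nu=\pi_1s_1h(u_1)=-\pi_0s_0h(u_0), \tag{8}$$

$$\nu\Delta=(\pi_0g_0\Sigma_0+\pi_1g_1\Sigma_1)\beta+\lambda\zeta/2,\qquad \zeta\in\partial\Omega(\beta). \tag{9}$$

If $s_c=0$, then $\Sigma_c\beta=0$, and (9) holds with any positive value of $g_c$. Writing $y=r+b+x^\top\beta$, we also get

$$\nu=\mathbb E\rho_\tau(r)+\lambda\Omega(\beta)/2>0. \tag{10}$$

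When $s_0,s_1>0$, (8) and (10) imply $u_1<e<u_0$.

**Proof of Proposition 1** Multiplying (9) by $\beta^\top$ shows that $m>0$. Set

$$t=t_0g_1/g_0,\qquad \eta=\lambda/(m\pi_0g_0).$$

By Lemma 1(2), $t\in[t_0,\kappa t_0]$. After division by $m\pi_0g_0$, (9) is the optimality condition for (3) at $\beta/m$.

If $\Sigma_1=\alpha\Sigma_0$, the solution of (3) depends only on $\eta/(1+t\alpha)$. This quantity is continuous in $\lambda$ and vanishes at $\lambda=0$. It tends to infinity as $\lambda$ increases to the first value at which $\beta=0$, because $m\to0$ there. It thus takes every value in $[0,\infty)$, whatever $\tau$ is. □

**Proof of Proposition 2** Let $\lambda=0$. By (9), $\nu m\ge\pi_1g_1s_1^2$. With (8) and the Cauchy–Schwarz inequality, this gives

$$h(u_1)/g_1\ge s_1/m\ge1/U,\qquad U=(\Delta^\top\Sigma_1^{-1}\Delta)^{1/2}.$$

Lemma 1(2) yields $u_1<U$. Hence $g_1\ge(2\tau-1)\mathbb E[Z(Z-U)_+]$, which stays away from zero as $\tau\to1$.

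Since $Z$ is unbounded, $e\to\infty$, and so $g_0\le g(e)\to0$. Therefore $t\to\infty$. As $t$ is continuous in $\tau$ and equals $t_0$ at $\tau=1/2$, it covers $[t_0,\infty)$. Exchanging the classes covers $(0,t_0]$.

Finally, a maximizer $v$ of $D$ minimizes $s_0+s_1$ subject to $\Delta^\top v=1$. So $(\Sigma_0/s_0+\Sigma_1/s_1)v$ is proportional to $\Delta$, and $v=v(s_0/s_1)$. □

## Appendix 2: Proof of Theorem 3

Let $v=\beta_\tau/m=v(t)$, where $t=t_0g_1/g_0\ge t_0$. Define

$$\sigma_c=s_c(v),\qquad \sigma_c^\circ=s_c(v^\circ),\qquad q=\sigma_1/\sigma_0,\qquad q_\circ=\sigma_1^\circ/\sigma_0^\circ .$$

**Step 1: a bound on the effective weight.** Multiplying (9) by $v^\top$ gives $\nu=m\pi_0g_0\sigma_0^2(1+tq^2)$. By (8),

$$h(u_1)-h(u_0)=g_0\sigma_0(1+tq^2)\,\frac{1+t_0q}{t_0q}.$$

Since $u_1<u_0$, Lemma 1(3) gives $g_1-g_0\le e\{h(u_1)-h(u_0)\}$. Thus

$$\frac{t-t_0}{1+tq^2}\le e\,\sigma_0\,\frac{1+t_0q}{q}. \tag{11}$$

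**Step 2: comparison with Fisher's direction.** The vector $(\Sigma_0+t\Sigma_1)v$ is proportional to $\Delta$, so it is orthogonal to $v^\circ-v$. The Cauchy–Schwarz inequality then gives

$$\sigma_0^2+t\sigma_1^2\le\sigma_0\sigma_0^\circ+t\sigma_1\sigma_1^\circ .$$

The same argument applies with $(v,t)$ and $(v^\circ,t_0)$ exchanged. With $d_0=\sigma_0-\sigma_0^\circ$ and $d_1=\sigma_1^\circ-\sigma_1$, the two inequalities read

$$t_0q_\circ d_1\le d_0\le tq\,d_1. \tag{12}$$

If $d_1<0$, then $d_0<0$, so $q>q_\circ$. But (12) would also give $tq\le t_0q_\circ$, which contradicts $t\ge t_0$. If $d_1=0$, then $d_0=0$ and $D(v)=D^\circ$. We may therefore assume $d_1>0$. Then $d_0>0$, and

$$q<q_\circ,\qquad t\ge t_0q_\circ/q .$$

The left side of (11) increases with $t$. Replacing $t$ by $t_0q_\circ/q$ gives

$$\frac{q_\circ-q}{\sigma_0(1+t_0q_\circ q)}\le\frac e{t_0}(1+t_0q). \tag{13}$$

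The first inequality in (12) says that $\sigma_0^\circ(1+t_0q_\circ^2)\le\sigma_0(1+t_0q_\circ q)$. Hence

$$D^\circ\ge\frac{1+t_0q_\circ^2}{\sigma_0(1+q_\circ)(1+t_0q_\circ q)},\qquad\text{while}\qquad D(v)=\frac1{\sigma_0(1+q)}. \tag{14}$$

**Step 3: the two inequalities.** Subtracting in (14), we obtain

$$D(v)-D^\circ\le\frac{(q_\circ-q)(1-t_0q_\circ)}{\sigma_0(1+q)(1+q_\circ)(1+t_0q_\circ q)} .$$

If $t_0q_\circ\ge1$, there is no gain and both claims hold. Otherwise, (13) and $q<q_\circ$ give

$$D(v)-D^\circ\le\frac e{t_0}(1+t_0q)(1-t_0q_\circ)\le\frac e{t_0},$$

which is (4). In the same case, dividing in (14) gives

$$\frac{D(v)}{D^\circ}\le\frac{1+q_\circ}{1+t_0q_\circ^2}\le\frac{1+\sqrt{1+1/t_0}}2 .$$

The last bound is attained at $q_\circ=\sqrt{1+1/t_0}-1$. Since $1+1/t_0=1/\pi_1$, this is (5).

**Step 4: sharpness.** Take (6) with the given law of $\xi$. By continuity, any value of the gain in this model is approached by models satisfying (C2). Equations (9) and (10) show that both coordinates of $\beta_\tau$ are positive. So (8) applies, and with (9) it gives

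$$h(u_1)=\varepsilon Bg_1,\qquad h(u_0)=-\varepsilon Ag_0. \tag{15}$$

Fix $\tau$ and let $\varepsilon\to0$. By Lemma 1(1), $u_c-e=O(\varepsilon)$. By Lemma 1(3),

$$g_1-g_0=e\varepsilon(Bg_1+Ag_0)+O(\varepsilon^2).$$

Thus $t-t_0=t_0e\varepsilon(A+B)+O(\varepsilon^2)$. By (7), the derivative of $\varepsilon D(v(t))$ in $t$ is $(B-A)/(A+tB)^2$. Therefore

$$D(\beta_\tau)-D^\circ\to e\,\frac{t_0(B^2-A^2)}{(A+t_0B)^2}.$$

This limit tends to $e/t_0$ as $A\to0$.

For (5), fix $\varepsilon$ and let $\tau\to1$. By (15) and Lemma 1(2), $u_1<1/(\varepsilon B)$. Hence $t\to\infty$, as in the proof of Proposition 2. By (7),

$$D(\beta_\tau)/D^\circ\to\frac{1+q_\circ}{1+t_0q_\circ^2},\qquad q_\circ=\frac A{t_0B}.$$

We can choose $A/B$ so that $q_\circ$ is the maximizer found in Step 3. □

## Appendix 3: Proof of Theorem 4

By symmetry we treat $\tau\ge1/2$, that is, $\kappa\ge1$. Put

$$\ell_\kappa(r)=\rho_\tau(r)/(1-\tau)=r^2+(\kappa-1)r_+^2.$$

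Write the observations of class $c$ as $\mu_c-\Sigma_c^{1/2}\xi_i$ with $\xi_i\sim N(0,I_d)$. Let $\mathbb P_c$ denote the average over these $n_c=n\pi_c$ observations. For a unit vector $w$, define

$$Q_c(\kappa,w)=\min_a\mathbb P_c\,\ell_\kappa(w^\top\xi-a).$$

Let $w_0,w_1$ be nonrandom unit vectors. Since $d=o(n)$, standard normal bounds show that, with probability tending to one, in both classes

$$\|\mathbb P_c\xi\|_2\le1,\qquad \sup_{\|w\|_2=1}\mathbb P_c(w^\top\xi)^2\le4,\qquad \max_i|w_c^\top\xi_i|\le\sqrt{2\log n}. \tag{16}$$

We also use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al. 2005, Theorem 5.1). For $N$ independent observations in $\mathbb R^d$, with probability at least $1-1/N$, every half-space $H$ satisfies

$$P(H)-\mathbb P_N(H)\le2\sqrt{P(H)\{(d+1)\log(2N+1)+\log(4N)\}/N}. \tag{17}$$

**Lemma 2** *Suppose that $\log d=o(\log n)$, and fix $\delta>0$. With probability tending to one, for all $\kappa\ge1$,*

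$$\max_cQ_c(\kappa,w_c)\le(1+\delta)\min_c\inf_{\|w\|_2=1}Q_c(\kappa,w).$$

**Proof of Lemma 2** Fix a small $\alpha>0$ and then a large $\kappa_0$. We work on the event (16).

*The case $\kappa\le\kappa_0$.* Let $W_c(w)$ be the 2-Wasserstein distance between the empirical law of $w^\top\xi$ in class $c$ and $N(0,1)$. For fixed $w$, its mean tends to zero and does not depend on $w$. It is an $n_c^{-1/2}$-Lipschitz function of the projections, so it exceeds its mean by $\gamma$ with probability at most $\exp(-n_c\gamma^2/2)$.

On (16), $W_c$ is 2-Lipschitz in $w$. A union bound over a $\gamma$-net of size $(3/\gamma)^d$ shows that $\sup_wW_c(w)\to0$ in probability. The functional $Q_c^{1/2}$ is $\sqrt\kappa$-Lipschitz for this distance, and its value at $N(0,1)$ is at least one. The claim follows for $\kappa\le\kappa_0$.

*The case $\kappa>\kappa_0$, upper bound.* Let $z=\sqrt{2\log\min(\kappa,n)}$ and $z_0=\sqrt{2\log\kappa_0}$. For $a>0$ we have $\mathbb E(Z-a)_+^2\le a^{-3}\exp(-a^2/2)$. By Markov's inequality,

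$$\mathbb P_c(w_c^\top\xi-a)_+^2\le\exp(-a^2/2)$$

for both classes and all integers $a\ge z_0$, outside an event of probability $O(z_0^{-2})$.

Take $a=\lceil z\rceil$. The term $(\kappa-1)\mathbb P_c(w_c^\top\xi-a)_+^2$ is at most one if $\kappa\le n$. It is zero if $\kappa>n$, by (16). Hence

$$Q_c(\kappa,w_c)\le(z+3)^2+1.$$

*The case $\kappa>\kappa_0$, lower bound.* For large $n$, each half-space $\{w^\top\xi>(1-\alpha)z\}$ has probability at least $n^{-1+\alpha}$. By (17), all of them have empirical mass at least half of their probability. If $a<(1-2\alpha)z$, it follows that

$$\mathbb P_c\ell_\kappa(w^\top\xi-a)\ge\tfrac12\alpha^2z^2\exp(z^2/2)\,P\{Z>(1-\alpha)z\}\ge z^2,$$

provided $\kappa_0$ is large. If $a\ge(1-2\alpha)z$, Jensen's inequality and (16) give the lower bound $(a-1)^2$. Thus, for all unit $w$,

$$Q_c(\kappa,w)\ge\{(1-2\alpha)z-1\}^2 .$$

For small $\alpha$ and all large $\kappa_0$, the ratio of the upper and lower bounds is at most $1+\delta$. The limiting failure probability is $O(z_0^{-2})$. Since $\kappa_0$ is arbitrary, it is zero. □

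**Proof of Theorem 4** Take $w_c=\Sigma_c^{1/2}v^\circ/\sigma_c^\circ$, or any unit vector if $\sigma_c^\circ=0$. Let $\bar Q=\max_cQ_c(\kappa,w_c)$. The choice $a=\sqrt{2\log n}$ in (16) shows that $\bar Q\le8\log n$ for large $n$. The value $\hat e_c$ of $a$ that attains $Q_c(\kappa,w_c)$ lies in the range of the projections, so $|\hat e_c|\le\sqrt{2\log n}$.

The oracle estimator minimizes

$$L=\sum_c\pi_c\,\mathbb P_c\,\ell_\kappa(\xi^\top\Sigma_c^{1/2}\beta-a_c)\qquad\text{subject to}\qquad a_1-a_0=\Delta^\top\beta-1 .$$

Let $\hat L$ be the minimum. One feasible point is $\beta=m^\circ v^\circ$ and $a_c=m^\circ\sigma_c^\circ\hat e_c$, where

$$m^\circ=(1-\sigma_1^\circ\hat e_1+\sigma_0^\circ\hat e_0)^{-1}\in(0,(1-\delta)^{-1}].$$

Here we used $\sigma_0^\circ+\sigma_1^\circ=1/D^\circ$. This point and Lemma 2 give

$$\frac{\bar Q}{1+\delta}\|\hat\beta_\tau\|_\Sigma^2\le\hat L\le\frac{\bar Q}{(1-\delta)^2}\|v^\circ\|_\Sigma^2 . \tag{18}$$

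Since $\|v^\circ\|_\Sigma\le1/D^\circ$, we get $\hat L\le C\delta^2$ and $s_c(\hat\beta_\tau)\le C\delta$. Jensen's inequality and (16) then yield

$$|\hat a_c|\le(\hat L/\pi_c)^{1/2}+s_c(\hat\beta_\tau)\le C\delta .$$

This is the second claim. It also shows that $\hat m=\Delta^\top\hat\beta_\tau$ satisfies $|\hat m-1|\le C\delta$.

Because $\Sigma v^\circ=\|v^\circ\|_\Sigma^2\Delta$, (18) gives

$$\|\hat\beta_\tau-v^\circ\|_\Sigma^2=\|\hat\beta_\tau\|_\Sigma^2-(2\hat m-1)\|v^\circ\|_\Sigma^2\le C\delta\|v^\circ\|_\Sigma^2 .$$

This is the first claim. It implies $|s_c(\hat\beta_\tau)-\sigma_c^\circ|\le C\sqrt\delta/D^\circ$, and the third claim follows for small $\delta_0$. None of the events used depends on $\tau$. □

## Appendix 4: Proof of Theorem 5 and Corollary 6

**Proof of Theorem 5** We first solve a class-weighted least squares problem on $\mathcal A$. We then check that its solution solves GPER-GLasso.

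*The weighted problem.* Give weight $\tau$ to class 1 and weight $1-\tau$ to class 0, and keep the penalty $\lambda\Omega$. Put

$$\alpha_1=\tau\pi_1,\qquad \alpha_0=(1-\tau)\pi_0,\qquad \omega=\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}.$$

Let $\hat\Delta$ be the difference of the sample class means. Let $\varepsilon^2\hat\Gamma$ be the sum of the within-class sample covariances weighted by $\alpha_c$, so that $\hat\Gamma\to\Gamma=\alpha_0\Gamma_0+\alpha_1\Gamma_1$.

At the optimal intercept, the class means of the residuals satisfy

$$\alpha_0\bar r_0+\alpha_1\bar r_1=0,\qquad \bar r_1-\bar r_0=1-\hat\Delta^\top\beta . \tag{19}$$

The objective becomes

$$J(\beta)=\omega(1-\hat\Delta^\top\beta)^2+\varepsilon^2\beta^\top\hat\Gamma\beta+\lambda\Omega(\beta).$$

Let $\tilde\beta$ be its minimizer, and put $\gamma=\varepsilon^2/\lambda\to0$. By (C3) and (C5),

$$\hat\Delta-\Delta_*=O_P(\varepsilon/\sqrt n+\varepsilon^2)=o_P(\gamma).$$

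The point $v'=v^*/\hat\Delta^\top v^*$ has $J(v')=O_P(\lambda)$. Hence $\tilde\beta=O_P(1)$ and $\tilde m=\hat\Delta^\top\tilde\beta\to1$. With $\tilde v=\tilde\beta/\tilde m$, the inequality $J(\tilde\beta)\le J(\tilde mv')$ reads

$$\Omega(\tilde v)+\gamma\tilde m\,\tilde v^\top\hat\Gamma\tilde v\le\Omega(v')+\gamma\tilde m\,v'^\top\hat\Gamma v' .$$

Write $\Omega_*=\Omega(v^*)$. We have $\Omega(v')=\Omega_*+o_P(\gamma)$ and $\Omega(\tilde v)\ge\Omega_*\Delta_*^\top\tilde v=\Omega_*+o_P(\gamma)$. It follows that

$$\Delta_*^\top\tilde v\to1,\qquad \Omega(\tilde v)\to\Omega_*,\qquad \tilde v^\top\Gamma\tilde v\le v^{*\top}\Gamma v^*+o_P(1).$$

The matrix $\Gamma$ is a positive multiple of $\Gamma_0+\kappa t_0\Gamma_1$. By compactness and the uniqueness of $v^*$, we conclude that $\tilde\beta\to v^*$.

*The signs of the residuals.* The derivative of $J(a\tilde\beta)$ vanishes at $a=1$, so

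$$2\omega\tilde m(1-\tilde m)=\lambda\Omega(\tilde\beta)+2\varepsilon^2\tilde\beta^\top\hat\Gamma\tilde\beta=\lambda\{\Omega_*+o_P(1)\}.$$

By (19), $\bar r_1/\lambda$ and $-\bar r_0/\lambda$ have positive limits. The residuals differ from their class means by $O_P(\varepsilon\sqrt{\log n})=o_P(\lambda)$, uniformly. So, with probability tending to one, all residuals are positive in class 1 and negative in class 0. The expectile loss and the weighted loss then have the same gradient at this fit. The fit therefore satisfies the KKT conditions of GPER-GLasso for the intercept and the groups in $\mathcal A$.

*The other groups.* Condition on the data in $\mathcal A$. For $k\notin\mathcal A$, the gradient $\nabla_k$ of the loss is a centred normal vector with covariance $4n^{-2}\sum_i\psi(r_i)^2\,I$. This variance factor is $O_P(\lambda^2/n)$. Normal concentration and a union bound give

$$\max_{k\notin\mathcal A}\|\nabla_k\|_2/\sqrt{p_k}=O_P\big(\lambda\sqrt{\log(2K)/n}\big)=o_P(\lambda). \tag{20}$$

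The remaining KKT conditions thus hold strictly.

The loss is strictly convex in the fitted values, so all solutions share these values and the same gradient. By (20), they all vanish outside $\mathcal A$. The design formed by the intercept and $\mathcal A$ has full column rank, which gives uniqueness. Finally, $\bar r_c\to0$ and the sample class means differ from $\mu_c$ by $o_P(1)$. Hence $\hat b^{\rm GL}+\mu_c^\top\hat\beta^{\rm GL}_{\mathcal A}\to c$. □

**Proof of Corollary 6** Here $\mathcal F=\{v\ge0:v_1+v_2=1\}$, and it contains every $v(t)$. By Theorem 5, the GLasso slope tends to $v(17/12)$. By Theorem 4, the oracle slope tends to $v(1/4)$, uniformly in $\tau$. For both estimators the fitted class means tend to 0 and 1. We use $\log P(Z>x)\sim-x^2/2$.

(a) By (7), the two separations are asymptotic to $71/(80\varepsilon)$ and $5/(8\varepsilon)$. Their ratio is $71/50$, and the equality case of (2) gives the claim.

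(b) At the cut-off $1/2$ we have $\log\mathrm{err}\sim-1/(8\max_cs_c^2)$. The limiting slopes are $(17,27)^\top/44$ and $(1,9)^\top/10$. The corresponding values of $\max_cs_c$ are $27\varepsilon/22$ and $9\varepsilon/5$. The second is $22/15$ times the first.

(c) Both coordinates of the GLasso slope have positive limits, while $\lambda\to0$. The GLLA weights are therefore zero on $\mathcal A$ and $\lambda\sqrt{p_k}$ elsewhere. The oracle estimator at level $0.85$ has empirical loss $O_P(\varepsilon^2)=o_P(\lambda^2)$, so (20) holds for it as well. It is thus the unique solution of the first GLLA problem. Its two coordinates also have positive limits, so the weights do not change afterwards.

(d) For normal $Z$, $\mathbb E[Z(Z-u)_+]=P(Z>u)$. By (15) and Lemma 1(2), $u_1<1/(4\varepsilon)$, so

$$g_1\ge(2\tau-1)P\{Z>1/(4\varepsilon)\}.$$

Also $g_0\le g(e)=\min_a\mathbb E\rho_\tau(Z-a)$. The choice $a=\sqrt{2\log\kappa}$ gives $g_0\le(2+2\log\kappa)/\kappa$. Since $\log\kappa=\varepsilon^{-2}$, we get $t\to\infty$ and $\beta_\tau/m\to(1,0)^\top$.

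It remains to compare the sampling error with $m$. The population least squares risk is of order $\varepsilon^2$, so (10) gives $\nu\ge C^{-1}\varepsilon^2/\kappa$. Equation (9) gives $\nu\le Cm\varepsilon^2$. Hence $1/m=O(\kappa)$.

Comparison with the constant fit 1 shows that $\mathbb Er^2\le1$ at the population minimizer. The residual is normal within each class, so its fourth moment is bounded. The empirical gradient at that point has mean zero and is therefore $O_P(n^{-1/2})$. With probability tending to one, the empirical loss is strongly convex with modulus at least $C^{-1}\varepsilon^2/\kappa$. Therefore

$$\|\hat\beta_\tau-\beta_\tau\|_2/m=O_P(\kappa^2\varepsilon^{-2}n^{-1/2})=o_P(1).$$

It follows that $\varepsilon D(\hat\beta_\tau)\to1$, while $\varepsilon D^\circ=5/8$. □
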